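# The critical penalty growth for accelerated ADMM with one strongly convex block

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Huang and Fang proved non-ergodic $\mathcal O(1/k^2)$ rates for linearized ADMMs with Nesterov extrapolation on two-block convex problems with one $\mu$-strongly convex block. In their first family, the quadratic weight of the strongly convex subproblem grows like $C\mu k^2$, and their hypotheses force $C\le 1/4$. We determine how far this growth can be pushed by any deterministic method that accesses the objective through the same subproblems, in the worst case over all dimensions. For arbitrary lower bounds on these weights, a scalar recursion gives the exact minimax distance to the solution in the strongly convex block. For nondecreasing lower bounds on either subproblem or on both, it gives the minimax objective-plus-feasibility residual up to constant factors. With bounds $C\mu k^2$, this residual has order $k^{-2}$ if $C\le1$ and order $k^{-2/\sqrt C}$ if $C>1$. The lower bounds come from an explicit polyhedral example, and the upper bounds from a symmetric ADMM with Nesterov extrapolation. We also show that the proximal version of the first He–Huang–Fang scheme, run with Nesterov's rule, keeps its rate exactly when $C\le1/2$.

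## 1 Introduction

### 1.1 Problem formulation and motivation

We study the linearly constrained problem
$$\min_{x\in\mathbb R^m,\ y\in\mathbb R^n}\ f(x)+g(y)\qquad\text{s.t. }Ax+By=b,\tag{1}$$
where $f=f_1+f_2$ and $g=g_1+g_2$ are convex, $f_2$ and $g_2$ are smooth, and $g_1$ is $\mu$-strongly convex.

Many accelerated versions of the alternating direction method of multipliers (ADMM) for (1) use a growing penalty. Xu [2] obtained an ergodic $\mathcal O(1/k^2)$ rate with linear growth, and Tran-Dinh [3] obtained a non-ergodic one with quadratic growth. Tang and Toh [4] discussed the practical drawbacks of such schedules.

He, Huang and Fang [1] extended both of Nesterov's schemes to (1), with two subproblems per iteration. Their first family uses the penalty $\gamma t_{k+1}^2$ and has errors $\mathcal O(1/t_k^2)$, provided that
$$t_{k+1}^2\le t_k^2+t_{k+1}\qquad\text{and}\qquad t_{k+1}^2\le t_k^2+\hat\beta t_k,\tag{2}$$
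where $\hat\beta$ is proportional to $\mu$. The guarantee improves as the penalty grows, but (2) keeps the quadratic weight of the $y$-subproblem below $(\frac14+o(1))\mu k^2$; see Section 4. We ask whether this limit belongs to the proof, to the algorithm, or to the problem.

Existing lower bounds do not answer this question. Woodworth and Srebro [5] and Ouyang and Xu [6] established the order $1/k^2$ for proximal and matrix–vector oracles, respectively. For the sum of a convex and a strongly convex function, Chari et al. [7] also identified the leading constant of the squared distance. These bounds do not depend on the penalties. Drori and Taylor [8, 9] found the exact complexity of smooth strongly convex minimization in distance, and Upadhyaya et al. [10] treated the composite case. Jang et al. [11] obtained an exact lower bound for prescribed proximal step sizes, for a single convex function without strong convexity or a coupling constraint. The threshold found below comes from the competition between prescribed weights and the coupling constraint.

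### 1.2 Notations and assumption

Let $\mathcal L(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+By-b\rangle$. We write $(x^*,y^*,\lambda^*)$ for a saddle point and $F^*$ for the optimal value.

We divide the objective by $\mu$ and the constraint by $\|B\|\neq0$. The hypothesis of [1] then takes the following form.

**Assumption 1.** The functions $f_1,g_1$ are proper, closed and convex, and $g_1$ is $1$-strongly convex. The functions $f_2,g_2$ are convex, with $L_f$- and $L_g$-Lipschitz gradients. Moreover $\|B\|=1$, and $\mathcal L$ has a saddle point.

Every subproblem in the four ADMMs of [1] has one of the forms
$$\min_x\ f_1(x)+\langle \ell,x\rangle+\frac\rho2\|Ax\|^2+\frac\zeta2\|x\|^2\qquad(\rho>0,\ \zeta\ge0),\tag{X}$$
$$\min_y\ g_1(y)+\langle \ell,y\rangle+\frac\rho2\|By\|^2+\frac\zeta2\|y\|^2\qquad(\rho,\zeta\ge0).\tag{Y}$$
We call $\rho$ the *penalty* of (X), and $1+\rho+\zeta$ the *weight* of (Y). In the original units, weights are multiplied by $\mu$ and penalties by $\mu/\|B\|^2$.

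Fix $p_0,R>0$. Let $\mathcal P$ be the class of problems, of any dimensions, that satisfy Assumption 1 with $f_2=g_2=0$, have $A$ of full column rank, and have a saddle point with
$$p_0^2\|y^*\|^2+\|\lambda^*\|^2\le R^2 .$$
Put $\operatorname{Res}(x,y)=|f(x)+g(y)-F^*|+R\|Ax+By-b\|$. On $\mathcal P$, strong convexity and $\|\lambda^*\|\le R$ give
$$\tfrac12\|y-y^*\|^2\le\mathcal L(x,y,\lambda^*)-F^*\le \operatorname{Res}(x,y).\tag{3}$$

A *method* is a deterministic procedure that knows $A,B,b,p_0,R$. It learns about $f_1,g_1$ only from the minimizers and minimum values of finitely many subproblems. It may choose their order and their data $\ell,\rho,\zeta$ adaptively, and it may output any pair $(\hat x,\hat y)$.

A *schedule* is a sequence $\sigma_k\ge1$, $k\ge1$. It defines three classes of methods.

- Methods in $\mathcal M_N^y$ solve at most $N$ subproblems (Y), the $k$-th with weight at least $\sigma_k$. Their use of (X) is unrestricted.
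- Methods in $\mathcal M_N^x$ solve at most $N$ subproblems (X), the $k$-th with penalty at least $\sigma_k$. Their use of (Y) is unrestricted.
- $\mathcal M_N^{xy}=\mathcal M_N^x\cap\mathcal M_N^y$.

The sequence *associated* with the schedule is $p_k=p_{k-1}+\delta_k$, where $\delta_k$ is the largest $\delta\in(0,2]$ such that $\sigma_k\delta^2\le(p_{k-1}+\delta)^2-p_0^2$. All small $\delta>0$ satisfy this inequality, and equality holds if $\delta_k<2$. Thus
$$p_k-p_{k-1}=\min\Big\{2,\ \kappa_k\sqrt{p_k^2-p_0^2}\Big\},\qquad \kappa_k:=\sigma_k^{-1/2}.\tag{4}$$
The symbol $\asymp$ denotes equality up to positive factors that depend only on $p_0$ and the schedule.

### 1.3 Main contributions

- For every schedule and every $N\ge1$, the minimax value of $\|\hat y-y^*\|$ over $\mathcal M_N^y$ and $\mathcal P$ equals $R/p_N$ (Theorem 2). The schedule costs nothing exactly when $\sigma_k\le k(k+p_0)$ for all $k\le N$.
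- For nondecreasing schedules, the minimax residual on $\mathcal P$ has order $R^2/p_N^2$ in each of the three classes (Theorem 3). If $\sigma_k=Ck^2+\mathcal O(k^{2-\varepsilon})$ with $C,\varepsilon>0$, this order is $R^2N^{-2\min\{1,1/\sqrt C\}}$ (Corollary 1). The growth allowed by (2) can therefore be multiplied by four, and by no larger factor, without losing the rate.
- The upper bounds are attained by a symmetric linearized ADMM, which we analyze under the full Assumption 1 (Theorem 1). Algorithm 2 of [1], with Nesterov's rule and its original step size conditions, permits exactly a factor of two (Theorem 4).

### 1.4 Outlines

Section 2 presents the algorithm. Section 3 constructs the hard problem and derives the minimax results. Section 4 compares them with existing methods, and Section 5 concludes. Estimates on scalar sequences are collected in the Appendix.

## 2 Symmetric linearized ADMM based on Nesterov's first scheme

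### 2.1 Formulation of algorithm

In this section $\{p_k\}$ is any sequence with $p_0>0$ and $\delta_k:=p_k-p_{k-1}\in(0,2]$. Set $\delta_0=S_0=T_0=0$ and
$$S_k=p_kp_{k-1}-p_0^2,\qquad T_k=p_k^2-p_0^2,\qquad \epsilon_k=\delta_k/2,\qquad \nu_k=\sqrt{1-\epsilon_k^2}.$$
For $k\ge1$, put $\phi_k=\epsilon_k+\epsilon_{k-1}$, $\psi_k=\nu_k-\nu_{k-1}$ and
$$a_k=S_k-S_{k-1}=2\phi_kp_{k-1},\qquad c_k=T_k-T_{k-1}=2\epsilon_k(p_k+p_{k-1}).$$
Expanding each expression shows that
$$\chi_k:=1+\epsilon_k\epsilon_{k-1}-\nu_k\nu_{k-1}=\tfrac12(\phi_k^2+\psi_k^2)=\phi_k\epsilon_{k-1}-\psi_k\nu_{k-1}=\phi_k\epsilon_k+\psi_k\nu_k .\tag{5}$$
Let $D_f=8(p_0+2)L_f$ and $D_g=8(p_0+2)L_g$. If $A$ lacks full column rank, we take $L_f>0$, which is always possible.

**Algorithm 1.** Choose $x_0=u_0$, $y_0=v_0$ and $\lambda_0$. Set $z_0=p_0By_0$ and $q_0=\lambda_0$. For $k=1,2,\dots$, perform the following two steps.

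*The $x$-step.* With $\bar x_k=(S_{k-1}x_{k-1}+a_ku_{k-1})/S_k$, find $x_k,u_k,\lambda_k$ such that
$$\begin{cases}
S_kx_k=S_{k-1}x_{k-1}+a_ku_k,\\
\chi_k\lambda_k=\phi_kz_{k-1}-\psi_kq_{k-1}+\frac{a_k}2(Au_k-b),\\
0\in\partial f_1(x_k)+\nabla f_2(\bar x_k)+A^T\lambda_k+\frac{D_f}{a_k}(u_k-u_{k-1}).
\end{cases}\tag{6}$$
Set $z_k'=z_{k-1}-\phi_k\lambda_k$ and $q_k=q_{k-1}+\psi_k\lambda_k$.

*The $y$-step.* With $\bar y_k=(T_{k-1}y_{k-1}+c_kv_{k-1})/T_k$, find $y_k,v_k,\lambda'_k$ such that
$$\begin{cases}
T_ky_k=T_{k-1}y_{k-1}+c_kv_k,\\
\epsilon_k\lambda_k'=p_{k-1}Bv_k-z_k',\\
0\in\partial g_1(y_k)+\nabla g_2(\bar y_k)+B^T\lambda_k'+(v_k-y_k)+\frac{D_g}{c_k}(v_k-v_{k-1}).
\end{cases}\tag{7}$$
Set $z_k=p_kBv_k+\epsilon_k\lambda_k'$.

Eliminating $u_k$ and $\lambda_k$ turns (6) into the optimality condition of one subproblem (X), with $\rho=S_k/(2\chi_k)$ and $\zeta=D_fS_k/a_k^2$. Likewise, (7) is one subproblem (Y), with
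$$\rho=\frac{p_{k-1}T_k}{\epsilon_kc_k},\qquad \zeta=\frac{T_k}{c_k}-1+\frac{D_gT_k}{c_k^2}\ge0.$$
Both subproblems are strongly convex, so the algorithm is well defined.

Write $\epsilon_k=\sin\vartheta_k$ with $\vartheta_k\in[0,\pi/2]$. Then $2\chi_k=4\sin^2\frac{\vartheta_{k-1}+\vartheta_k}2\le\max\{\delta_{k-1},\delta_k\}^2$. Also $c_k=4\epsilon_k(p_{k-1}+\epsilon_k)$. Hence, in iteration $k$,
$$\text{penalty of (X)}\ \ge\ \frac{S_k}{\max\{\delta_{k-1},\delta_k\}^2},\qquad \text{weight of (Y)}\ \ge\ \frac{T_k}{\delta_k^2}.\tag{8}$$

**Remark 1.** The extrapolation and the correction $v_k-y_k$ follow [1], where the correction is credited to [12]. Peaceman–Rachford reflections with a linearly growing parameter are the idea behind the method of [7]. The extra vector $q_k$ lets us change the increment $\delta_k$ arbitrarily without any loss in the energy estimate.

### 2.2 A single-step analysis

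Fix a saddle point. A tilde denotes the deviation from it, as in $\tilde u_k=u_k-x^*$, $\tilde v_k=v_k-y^*$ and $\tilde\lambda_k'=\lambda_k'-\lambda^*$. For the remaining variables, put
$$\tilde z_k=z_k-p_kBy^*-\epsilon_k\lambda^*,\qquad \tilde z_k'=z_k'-p_{k-1}By^*+\epsilon_k\lambda^*,\qquad \tilde q_k=q_k-\nu_k\lambda^*.$$
The functions
$$G_x(x)=f(x)-f(x^*)+\langle\lambda^*,A(x-x^*)\rangle,$$
$$G_y(y)=g(y)-g(y^*)+\langle\lambda^*,B(y-y^*)\rangle-\tfrac12\|y-y^*\|^2$$
and $|y|_\perp^2:=\|y\|^2-\|By\|^2$ are convex and nonnegative. Define
$$\mathcal H_k=S_kG_x(x_k)+T_k\big(G_y(y_k)+|\tilde y_k|_\perp^2\big)+\|\tilde z_k\|^2+\|\tilde q_k\|^2+\frac{D_f}2\|\tilde u_k\|^2+\frac{D_g}2\|\tilde v_k\|^2,$$
omitting the terms with coefficient $S_0$ or $T_0$. Let $\mathcal H_{k-1/2}$ be obtained from $\mathcal H_{k-1}$ by advancing the terms in $x,u,q$ to index $k$ and replacing $\tilde z_{k-1}$ by $\tilde z_k'$.

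**Lemma 1.** *Under Assumption 1, $\mathcal H_k\le\mathcal H_{k-1/2}\le\mathcal H_{k-1}$ for all $k\ge1$. Moreover, $J_k:=\epsilon_k\tilde z_k+\nu_k\tilde q_k$ satisfies*
$$2(J_k-J_{k-1})=a_kA\tilde u_k+c_kB\tilde v_k.\tag{9}$$

*Proof.* By (6), the vector $w=-A^T\tilde\lambda_k-\frac{D_f}{a_k}(u_k-u_{k-1})$ belongs to $\partial f_1(x_k)+\nabla f_2(\bar x_k)+A^T\lambda^*$. Convexity and smoothness give, for all $x$,
$$G_x(x_k)-G_x(x)\le\langle w,x_k-x\rangle+\tfrac{L_f}2\|x_k-\bar x_k\|^2 .$$
Add the cases $x=x_{k-1}$ and $x=x^*$ with weights $S_{k-1}$ and $a_k$. Since $x_k-\bar x_k=\frac{a_k}{S_k}(u_k-u_{k-1})$, we get
$$S_kG_x(x_k)-S_{k-1}G_x(x_{k-1})\le a_k\langle w,\tilde u_k\rangle+\frac{L_fa_k^2}{2S_k}\|u_k-u_{k-1}\|^2 .$$
Lemma 4 in the Appendix gives $L_fa_k^2/S_k\le D_f$. Therefore
$$S_kG_x(x_k)-S_{k-1}G_x(x_{k-1})+\tfrac{D_f}2\big(\|\tilde u_k\|^2-\|\tilde u_{k-1}\|^2\big)\le-a_k\langle\tilde\lambda_k,A\tilde u_k\rangle.\tag{10}$$

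From (5), (6) and $Ax^*+By^*=b$,
$$\chi_k\tilde\lambda_k=\phi_k\tilde z_{k-1}-\psi_k\tilde q_{k-1}+\tfrac{a_k}2A\tilde u_k,\qquad \tilde z_k'=\tilde z_{k-1}-\phi_k\tilde\lambda_k,\qquad \tilde q_k=\tilde q_{k-1}+\psi_k\tilde\lambda_k.\tag{11}$$
It follows that
$$\begin{aligned}
\|\tilde z_k'\|^2+\|\tilde q_k\|^2-\|\tilde z_{k-1}\|^2-\|\tilde q_{k-1}\|^2
&=2\langle\tilde\lambda_k,\chi_k\tilde\lambda_k-\phi_k\tilde z_{k-1}+\psi_k\tilde q_{k-1}\rangle\\
&=a_k\langle\tilde\lambda_k,A\tilde u_k\rangle .
\end{aligned}$$
Adding (10) gives $\mathcal H_{k-1/2}\le\mathcal H_{k-1}$.

Since $g_1-\frac12\|\cdot-y^*\|^2$ is convex, the argument for (10) applies to $G_y$. By (7), the relevant vector is now $w=-B^T\tilde\lambda_k'-\tilde v_k-\frac{D_g}{c_k}(v_k-v_{k-1})$. This gives
$$T_kG_y(y_k)-T_{k-1}G_y(y_{k-1})+\tfrac{D_g}2\big(\|\tilde v_k\|^2-\|\tilde v_{k-1}\|^2\big)\le-c_k\big(\langle\tilde\lambda_k',B\tilde v_k\rangle+\|\tilde v_k\|^2\big).\tag{12}$$
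We also have
$$\tilde z_k'=p_{k-1}B\tilde v_k-\epsilon_k\tilde\lambda_k',\qquad \tilde z_k=p_kB\tilde v_k+\epsilon_k\tilde\lambda_k'.\tag{13}$$
By (13) and the convexity of $|\cdot|_\perp^2$,
$$\|\tilde z_k\|^2-\|\tilde z_k'\|^2=c_k\big(\|B\tilde v_k\|^2+\langle\tilde\lambda_k',B\tilde v_k\rangle\big),\qquad T_k|\tilde y_k|_\perp^2-T_{k-1}|\tilde y_{k-1}|_\perp^2\le c_k|\tilde v_k|_\perp^2 .$$
Adding these two relations to (12) gives $\mathcal H_k\le\mathcal H_{k-1/2}$.

Finally, (5) and (11) yield
$$-\epsilon_k\tilde z_k'+\nu_k\tilde q_k-J_{k-1}=\chi_k\tilde\lambda_k-\phi_k\tilde z_{k-1}+\psi_k\tilde q_{k-1}=\tfrac{a_k}2A\tilde u_k,$$
and (13) yields $\epsilon_k(\tilde z_k+\tilde z_k')=\frac{c_k}2B\tilde v_k$. Their sum proves (9). ∎

### 2.3 Convergence analysis

After $N\ge1$ iterations we may perform a *closing step*. It consists of the $x$-step of index $N+1$, taken with $\delta_{N+1}=0$, and the output
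$$\hat y=\frac{B^Tz_{N+1}'}{p_N}+(I-B^TB)\,\frac{p_0^2y_0+T_Ny_N}{p_N^2}.$$
Since $a_{N+1}=\delta_Np_N>0$ and $\chi_{N+1}>0$, this step is well defined. The proof of $\mathcal H_{N+1/2}\le\mathcal H_N$ applies to it unchanged.

**Theorem 1.** *Let Assumption 1 hold, and put*
$$H=p_0^2\|y_0-y^*\|^2+\|\lambda_0-\lambda^*\|^2+\tfrac{D_f}2\|x_0-x^*\|^2+\tfrac{D_g}2\|y_0-y^*\|^2 .$$
*For all $k\ge1$, the iterates of Algorithm 1 satisfy*
$$\mathcal L(x_k,y_k,\lambda^*)-F^*\le\frac{3H}{S_k},\qquad \|Ax_k+By_k-b\|\le\frac{8\sqrt H}{S_k},$$
$$|f(x_k)+g(y_k)-F^*|\le\frac{3H+8\|\lambda^*\|\sqrt H}{S_k}.$$
*The closing step after $N$ iterations gives $\|\hat y-y^*\|\le\sqrt H/p_N$.*

*Proof.* We have $H=\mathcal H_0+p_0^2|\tilde y_0|_\perp^2$. By Lemma 1, the vectors $\tilde z_k$, $\tilde z_k'$ and $J_k$ have norm at most $\sqrt H$. Hence (13) gives $c_k\|B\tilde v_k\|\le2\delta_k\sqrt H$. Since $T_k\tilde y_k=\sum_{i=1}^k c_i\tilde v_i$,
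$$\|B\tilde y_k\|\le\frac{2(p_k-p_0)\sqrt H}{T_k}\le\frac{2\sqrt H}{p_k}.$$
Using $S_k\le T_k\le p_k^2$, we obtain
$$\mathcal L(x_k,y_k,\lambda^*)-F^*=G_x(x_k)+G_y(y_k)+\tfrac12|\tilde y_k|_\perp^2+\tfrac12\|B\tilde y_k\|^2\le\frac H{S_k}+\frac{2H}{p_k^2}\le\frac{3H}{S_k}.$$

Summing (9) gives $S_kA\tilde x_k+T_kB\tilde y_k=2(J_k-J_0)$. As $T_k-S_k=\delta_kp_k\le2p_k$,
$$S_k\|Ax_k+By_k-b\|\le4\sqrt H+2p_k\|B\tilde y_k\|\le8\sqrt H .$$
The objective bound follows from these two estimates.

For the closing step, let $Q=(I-B^TB)^{1/2}$ and $d=(p_0^2\tilde y_0+T_N\tilde y_N)/p_N^2$. Then $\hat y-y^*=B^T\tilde z'_{N+1}/p_N+Q(Qd)$. The block matrix $(B^T\ \ Q)$ has norm one, and $\|Qd\|=|d|_\perp$. By convexity,
$$p_N^2\|\hat y-y^*\|^2\le\|\tilde z_{N+1}'\|^2+T_N|\tilde y_N|_\perp^2+p_0^2|\tilde y_0|_\perp^2\le\mathcal H_{N+1/2}+p_0^2|\tilde y_0|_\perp^2\le H.\qquad∎$$

## 3 Lower bounds for prescribed schedules

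### 3.1 Formulation of the example

Fix a schedule and $N\ge1$. From now on, $\{p_k\}$ is the associated sequence (4), $S_k$ and $T_k$ are as in Section 2, and $\theta_k=\delta_k/p_k\in(0,1)$. Call $k$ *free* if $\delta_k=2$, and *tight* otherwise. At a tight index, $\sigma_k\delta_k^2=T_k$.

For $1\le k\le N$, define $w_k,\xi_k>0$ and $\eta_k\ge0$ by $\xi_k^2=\theta_kw_{k-1}$ and
$$\begin{cases}
w_k=(1-\theta_k)w_{k-1},\quad \eta_k^2=2p_{k-1}w_{k-1},& k\text{ free},\\[2pt]
w_k=(1-\theta_k)\dfrac{S_k}{T_k}w_{k-1},\quad \eta_k=0,& k\text{ tight}.
\end{cases}\tag{14}$$
Choose $w_0>0$ so that $w_N=R^2/p_N^2$, and put $\xi_{N+1}=R/p_N$.

Let $V\subset\mathbb R^{4N+4}$ be a fixed subspace of dimension $2N+2$. Take orthonormal vectors $e_1,\dots,e_{N+1}\in V$ and $e_1',\dots,e_N'\in V^\perp$, to be chosen later. Set
$$y^*=\sum_{k=1}^{N+1}\xi_ke_k,\qquad \lambda^*=\sum_{k=1}^N\eta_ke_k',\qquad s_{N+1}=\lambda^*-y^*,$$
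and, for $k\le N$,
$$d_k=\frac{\eta_k}2e_k'-\frac{\xi_k}{\theta_k}e_k,\qquad s_k=\sum_{i<k}(\eta_ie_i'-\xi_ie_i)+d_k.$$
Define
$$h(y)=\max_{1\le k\le N+1}\langle s_k,y-y^*\rangle .$$
Let $E$ be a fixed linear isometry from $\mathbb R^{2N+2}$ onto $V$. The hard problem is
$$\min_{x,y}\ h(y)+\tfrac12\|y\|^2\qquad\text{s.t. }Ex-y=0.\tag{15}$$

**Lemma 2.** *The point $(E^Ty^*,y^*,\lambda^*)$ is a saddle point of (15), and $p_0^2\|y^*\|^2+\|\lambda^*\|^2=R^2$. In particular, (15) belongs to $\mathcal P$.*

*Proof.* The point is feasible, $E^T\lambda^*=0$, and $\lambda^*-y^*=s_{N+1}\in\partial h(y^*)$. These are the optimality conditions.

Since $1-\theta_k=p_{k-1}/p_k$, we have $T_{k-1}+p_0^2\theta_k=(1-\theta_k)S_k$. Thus
$$T_kw_k-T_{k-1}w_{k-1}-p_0^2\xi_k^2=T_kw_k-(1-\theta_k)S_kw_{k-1}.$$
The right side is zero at a tight index. At a free index it is $(1-\theta_k)(T_k-S_k)w_{k-1}=2p_{k-1}w_{k-1}$. In both cases it equals $\eta_k^2$. Summing over $k\le N$ and adding $p_0^2\xi_{N+1}^2=p_0^2w_N$ gives
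$$p_0^2\|y^*\|^2+\|\lambda^*\|^2=(T_N+p_0^2)w_N=R^2.\qquad∎$$

### 3.2 A single-step analysis

Let $U_k$ be the span of all $e_j,e_j'$ with $j\ge k$. We show that a subproblem of sufficiently large weight reveals at most one new pair of directions.

**Lemma 3.** *Let $1\le k\le N$, $\sigma\ge\sigma_k$ and $\ell\perp U_k$. The minimizer and the minimum value of*
$$h(y)+\langle\ell,y\rangle+\tfrac\sigma2\|y\|^2\tag{16}$$
*are determined by $\ell$, $\sigma$ and the vectors $e_i,e_i'$ with $i\le k$.*

*Proof.* For $1\le j\le N+1$ we have $\langle s_j,y^*\rangle=-\sum_{i<j}\xi_i^2-w_{j-1}$. Hence, for $j\le N$,
$$\omega_j:=\langle s_{j+1}-s_j,y^*\rangle=(1-\theta_j)w_{j-1}-w_j=\begin{cases}0,&j\text{ free},\\ \delta_jp_{j-1}w_{j-1}/T_j,&j\text{ tight}.\end{cases}$$
All $\omega_j$ are nonnegative. For $j>k$, the vector $s_j-s_k$ lies in $U_k$, and
$$\langle s_j-s_k,y^*\rangle\ge\omega_k,\qquad \langle s_j-s_k,d_k\rangle=\frac{\eta_k^2}4-\frac{p_{k-1}w_{k-1}}{\delta_k}=-\sigma_k\omega_k.\tag{17}$$
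In the last equality, both sides vanish at a free index, and $\sigma_k=T_k/\delta_k^2$ is used at a tight one.

Let $K=\operatorname{conv}\{s_1,\dots,s_{N+1}\}$. The set $\partial h(y)$ consists of the maximizers of $\langle\cdot,y-y^*\rangle$ on $K$. So the minimizer of (16) is $y=-(\ell+s)/\sigma$, where $s$ is the projection of $-\ell-\sigma y^*$ onto $K$.

Write $s=\sum_j\pi_js_j$ as a convex combination, and set
$$\bar s=\sum_j\pi_js_{\min\{j,k\}},\qquad \bar\pi=\sum_{j\ge k}\pi_j\in[0,1].$$
The component of $\bar s$ in $U_k$ is $\bar\pi d_k$. By (17) and $\ell\perp U_k$,
$$\langle s-\bar s,\ \bar s+\ell+\sigma y^*\rangle\ge\sum_{j>k}\pi_j(\sigma-\bar\pi\sigma_k)\,\omega_k\ge0 .$$
It follows that $\|s+\ell+\sigma y^*\|^2\ge\|\bar s+\ell+\sigma y^*\|^2+\|s-\bar s\|^2$. Since $\bar s\in K$, this forces $s=\bar s$.

Thus $s$ is the projection of $-\ell-\sigma y^*$ onto $\operatorname{conv}\{s_1,\dots,s_k\}$. That set is orthogonal to $U_{k+1}$. Neither $s$ nor $h(y)=\langle s,y-y^*\rangle$ changes when $y^*$ is replaced by $\sum_{i\le k}\xi_ie_i$, which proves the claim. ∎

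### 3.3 Complexity analysis

**Theorem 2.** *For every schedule and every $N\ge1$,*
$$\inf_{\mathcal M_N^y}\ \sup_{\mathcal P}\ \|\hat y-y^*\|=\frac R{p_N},\qquad\qquad \inf_{\mathcal M_N^x}\ \sup_{\mathcal P}\ \|\hat y-y^*\|\ge\frac{p_0}{\sqrt{1+p_0^2}}\,\frac R{p_N}.$$
*The first infimum is attained by Algorithm 1 with the associated sequence and the closing step.*

*Proof.* Start Algorithm 1 at the origin, with $L_f=L_g=0$. By (4) and (8), its $k$-th weight is at least $\sigma_k$. Since $H\le R^2$, Theorem 1 gives the upper bound.

For the lower bound we use a resisting oracle in the sense of Nemirovski and Yudin [13]. Run a method in $\mathcal M_N^y$ on (15). By adding unused calls, we may assume that it solves exactly $N$ subproblems (Y). Its subproblems (X) do not involve $h$. Its $k$-th subproblem (Y) has the form (16), with a vector $\ell_k$ and $\sigma\ge\sigma_k$.

When this subproblem is posed, choose unit vectors $e_k\in V$ and $e_k'\in V^\perp$ orthogonal to all earlier $e_i,e_i'$ and to $\ell_1,\dots,\ell_k$. Return the answer computed in the proof of Lemma 3. After the method outputs $\hat y$, choose a unit vector $e_{N+1}\in V$ orthogonal to $e_1,\dots,e_N$, to $\ell_1,\dots,\ell_N$ and to $\hat y$. Each choice imposes at most $2N+1$ linear conditions in a space of dimension $2N+2$, so it is possible.

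In the completed problem, $\ell_k\perp U_k$ for every $k$. By Lemma 3 all answers were correct, and by Lemma 2 the problem lies in $\mathcal P$. Finally,
$$\|\hat y-y^*\|\ge|\langle\hat y-y^*,e_{N+1}\rangle|=R/p_N.$$

For $\mathcal M_N^x$, exchange the roles of the blocks and use
$$\min_{x,y}\ h(x)+\tfrac12\|y\|^2\qquad\text{s.t. }x-Ey=0 .$$
With $y^*,\lambda^*$ as in Section 3.1, this problem has the saddle point $(y^*,E^Ty^*,y^*-\lambda^*)$, and
$$p_0^2\|E^Ty^*\|^2+\|y^*-\lambda^*\|^2=R^2+\|y^*\|^2\le(1+p_0^{-2})R^2.$$
Now (Y) does not involve $h$, while the $k$-th subproblem (X) has the form (16) with $\sigma=\rho+\zeta\ge\sigma_k$. Repeat the argument with $e_{N+1}\perp E\hat y$, and with $R$ replaced by $R/\sqrt{1+p_0^{-2}}$ in the construction. ∎

**Remark 2.** We always have $p_N\le p_0+2N$. If the first $k-1$ indices are free, then $k$ is free exactly when $4\sigma_k\le(p_0+2k)^2-p_0^2$. Hence the minimax distance over $\mathcal M_N^y$ takes its unrestricted value $R/(p_0+2N)$ if and only if
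$$\sigma_k\le k(k+p_0)\qquad\text{for all }k\le N.$$

We now turn to the residuals used in [1], and allow both subproblems to be restricted at once.

**Theorem 3.** *Let the schedule be nondecreasing, and let $\mathcal M_N$ be any of $\mathcal M_N^x$, $\mathcal M_N^y$, $\mathcal M_N^{xy}$. Then*
$$\mathcal R_N:=\inf_{\mathcal M_N}\ \sup_{\mathcal P}\ \operatorname{Res}(\hat x,\hat y)\asymp\frac{R^2}{p_N^2}.$$
*One run of Algorithm 1, with parameters independent of $N$, attains this order at $(x_N,y_N)$ for every $N$.*

*Proof.* The lower bound follows from Theorem 2 and (3). For the upper bound it suffices to treat $\mathcal M_N^{xy}$.

Define a second sequence by $p_0^\circ=p_0$ and $p_k^\circ=p_{k-1}^\circ+\delta_k^\circ$. Here $\delta_k^\circ$ is the largest $\delta\in(0,2]$ with $\sigma_{k+1}\delta^2\le p_{k-1}^\circ(p_{k-1}^\circ+\delta)-p_0^2$. Marking the quantities of Section 2 for this sequence by a circle, we have
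$$\delta_k^\circ=\min\big\{2,\ \kappa_{k+1}\sqrt{S_k^\circ}\big\}.$$
Therefore
$$T_k^\circ\ge S_k^\circ\ge\sigma_{k+1}(\delta_k^\circ)^2\ge\sigma_k(\delta_k^\circ)^2,\qquad S_k^\circ\ge S_{k-1}^\circ\ge\sigma_k(\delta_{k-1}^\circ)^2.$$
By (8), $N$ iterations of Algorithm 1 with this sequence form a method in $\mathcal M_N^{xy}$. When it starts at the origin, Theorem 1 gives $\operatorname{Res}(x_N,y_N)\le19R^2/S_N^\circ$.

It remains to compare $S_N^\circ$ with $p_N^2$. Put $r_k=p_k^\circ-p_0$. Since $S_k^\circ\ge r_{k-1}^2$,
$$r_k\ge r_{k-1}+\min\{2,\kappa_{k+1}r_{k-1}\},\qquad r_1>0.$$
For the original sequence, let
$$\Pi_k=\prod_{i=1}^{k+1}(1+\theta_i)=\frac{p_{k+1}}{p_0}\prod_{i=1}^{k+1}(1-\theta_i^2).$$
We have $\theta_i<1$ and $\sum_i\theta_i^2\le2\sum_i(p_{i-1}^{-1}-p_i^{-1})\le2/p_0$. Hence $\Pi_k\asymp p_{k+1}$. By (4), $\theta_{k+1}\le\kappa_{k+1}$, so
$$\Pi_k-\Pi_{k-1}=\theta_{k+1}\Pi_{k-1}\le\min\{2/p_0,\ \kappa_{k+1}\Pi_{k-1}\}.$$
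Lemma 5 gives $r_N\ge c\,p_N$, with $c>0$ depending only on $p_0$ and the schedule. Finally,
$$S_N^\circ\ge p_{N-1}^\circ r_N\ge\frac{p_0}{p_0+2}\,r_N^2.\qquad∎$$

### 3.4 Parameter considerations

Theorem 3 and the growth estimates of Lemma 6 give the following.

**Corollary 1.** *Let the schedule be nondecreasing. In each of the three classes:*

1. *If $\limsup_k\sigma_k/k^2<1$, then $\mathcal R_N\asymp R^2N^{-2}$.*
2. *If $\sigma_k=Ck^2+\mathcal O(k^{2-\varepsilon})$ with $C\ge1$ and $\varepsilon>0$, then $\mathcal R_N\asymp R^2N^{-2/\sqrt C}$.*
3. *$\mathcal R_N\to0$ if and only if $\sum_k\sigma_k^{-1/2}=\infty$.*

Thus the schedule $k^2$ still permits the rate $N^{-2}$, whereas $4k^2$ permits only $N^{-1}$. The schedule $k^{2+\varepsilon}$ permits no dimension-free rate.

The critical growth is realized by Algorithm 1 with $p_k=p_0+2k$. By (8), both its penalty and its weight are at least $k^2-\mathcal O(k)$. Theorem 1 gives all three $\mathcal O(1/k^2)$ estimates, including when $f_2$ and $g_2$ are present.

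## 4 Connections to existing accelerated methods

**Example 1 (He–Huang–Fang, first scheme).** In our normalization, Algorithms 1 and 2 of [1] solve subproblems (Y) of weight
$$t_{k+1}^2/\hat\beta+t_{k+1},$$
where $\hat\beta=\beta/(1+\beta\gamma)$ and $\hat\beta=\beta$, respectively. The same $\hat\beta$ appears in (2). Those conditions imply $\limsup_k t_k/k\le\frac12\min\{1,\hat\beta\}$, so the weights are at most $(\frac14+o(1))k^2$.

Now drop the second condition in (2), and use Nesterov's rule
$$t_{k+1}^2=t_k^2+t_{k+1},\qquad t_1\ge1.\tag{18}$$
Then $\frac12\le t_{k+1}-t_k\le1$ and $t_k=k/2+\mathcal O(\log k)$. The weights are $Ck^2+\mathcal O(k\log k)$ with $C=1/(4\hat\beta)$. For $\hat\beta<1/4$, Corollary 1 shows that no deterministic change to the extrapolation, multiplier update or output can restore a uniform $\mathcal O(1/k^2)$ rate with these weights.

For Algorithm 2 of [1] itself, we can locate the threshold exactly. That algorithm starts from $x_0=x_1=u_1$ and $y_0=y_1=v_1$. It sets
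$$\bar x_k=x_k+\tfrac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\qquad u_{k+1}=t_{k+1}x_{k+1}-(t_{k+1}-1)x_k,$$
defines $\bar y_k,v_{k+1}$ in the same way, and satisfies
$$\begin{cases}
\bar\lambda_{k+1}=\lambda_k+\gamma t_{k+1}(Au_{k+1}+Bv_k-b),\\
u_{k+1}-u_k\in-\alpha t_{k+1}\big(\partial f_1(x_{k+1})+\nabla f_2(\bar x_k)+A^T\bar\lambda_{k+1}\big),\\
v_{k+1}-v_k\in-\frac\beta{t_{k+1}}\big(\partial g_1(y_{k+1})+\nabla g_2(\bar y_k)+B^T\bar\lambda_{k+1}+v_{k+1}-y_{k+1}\big),\\
\lambda_{k+1}=\lambda_k+\gamma t_{k+1}(Au_{k+1}+Bv_{k+1}-b).
\end{cases}\tag{19}$$

**Theorem 4.** *Run (19) with rule (18) and $\alpha,\beta,\gamma>0$ such that $\alpha L_f\le1$ and $\beta(L_g+\gamma t_1^2)\le t_1^2$.*

1. *If $\beta\ge1/2$, that is $C\le1/2$, then the Lagrangian residual, the objective residual and the feasibility violation are $\mathcal O(1/k^2)$ under Assumption 1.*
2. *If $\beta<1/2$, there are a quadratic problem satisfying Assumption 1 and a starting point for which the Lagrangian and objective residuals are at least $\frac12k^{-4\beta}$ for all $k$.*

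*Proof.* Let
$$\mathcal E_k=t_k^2\big(\mathcal L(x_k,y_k,\lambda^*)-F^*\big)+\frac{\|\tilde u_k\|^2}{2\alpha}+\frac{t_{k+1}^2\|\tilde v_k\|^2}{2\beta}+\frac{\|\tilde\lambda_k\|^2}{2\gamma},$$
and write $t=t_{k+1}$. Lemma 1 of [1] needs only the first condition in (2). For (19) it states that
$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k\le{}&\frac{t_{k+2}^2-t^2-\beta t}{2\beta}\|\tilde v_{k+1}\|^2-\frac{t^2(t-1)}2\|y_{k+1}-y_k\|^2-\frac{1-\alpha L_f}{2\alpha}\|u_{k+1}-u_k\|^2\\
&-\frac{t^2-\beta L_g}{2\beta}\|v_{k+1}-v_k\|^2+\frac{\gamma t^2}2\|B(v_{k+1}-v_k)\|^2 .
\end{aligned}$$
The step size conditions make the sum of the last three terms nonpositive. By (18) and the definition of $v_{k+1}$,
$$t^2\|\tilde y_{k+1}\|^2-t_k^2\|\tilde y_k\|^2=t\|\tilde v_{k+1}\|^2-t^2(t-1)\|y_{k+1}-y_k\|^2 .$$

Put $\mathcal E_k'=\mathcal E_k-\frac12t_k^2\|\tilde y_k\|^2$. Strong convexity gives $\mathcal E_k'\ge t_{k+1}^2\|\tilde v_k\|^2/(2\beta)$. For $\beta\ge1/2$ we obtain
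$$\mathcal E_{k+1}'-\mathcal E_k'\le\frac{t_{k+2}-2\beta t}{2\beta}\|\tilde v_{k+1}\|^2\le\frac{\|\tilde v_{k+1}\|^2}{2\beta}\le\frac{\mathcal E_{k+1}'}{t_{k+2}^2}.$$
Since $t_{k+2}>1$ and $\sum_kt_k^{-2}<\infty$, the sequence $\mathcal E_k'$ is bounded. Hence $t_k\tilde v_k$ is bounded.

The identity $t^2\tilde y_{k+1}=t_k^2\tilde y_k+t\tilde v_{k+1}$ now gives $\|\tilde y_k\|=\mathcal O(1/k)$. So $\mathcal E_k$ is bounded, which gives the rate for the Lagrangian residual and shows that $\lambda_k$ is bounded. By (18) and (19), the vector $\lambda_k-\gamma t_k^2(Ax_k+By_k-b)$ is independent of $k$. This gives the feasibility rate, and the objective rate follows.

For part 2, take $x\in\mathbb R$, $y\in\mathbb R^2$, $f=0$, $g=g_1=\frac12\|y\|^2$, $A=1$, $B=(0\ \ 1)$ and $b=0$. The saddle point is the origin. Start from $y_1=(1,0)$. The first coordinates satisfy $v^{(1)}_{k+1}=v^{(1)}_k/(1+\beta/t_{k+1})$. Since $t_i\ge(i+1)/2$,
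$$v_k^{(1)}\ge\exp\Big(-\beta\sum_{i=2}^k\frac1{t_i}\Big)\ge k^{-2\beta}.$$
The point $y_k$ is a convex combination of $v_1,\dots,v_k$, so $y_k^{(1)}\ge k^{-2\beta}$. Both residuals equal $\frac12\|y_k\|^2$. ∎

**Example 2 (linear growth and unrestricted weights).** The method of Xu [2] and the second family of [1] have weights $\mathcal O(k)$. For such schedules, Lemma 6 gives $p_N\sim2N$. They therefore do not affect even the leading constant of the minimax distance. For $\sigma_k\equiv1$, Theorem 2 gives $R/(p_0+2N)$. The order and leading constant in this unrestricted case are due to the earlier work [5, 7].

**Example 3 (Drori–Taylor construction).** At a tight index, (14) reads
$$w_k=(1-\theta_k)\Big(1-\frac1{\sigma_k\theta_k}\Big)w_{k-1}.$$
After a change of variables, this is the recursion in [8, Theorem 4], with $\sigma_k$ in place of the condition number. The tight steps of our example thus adapt that construction to varying proximal weights. The free steps instead use the multiplier directions $e_k'$ to make the second inner product in (17) vanish, so they resist every weight. Lemma 2 shows that the two kinds of steps can be interleaved in any order without loss.

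## 5 Conclusions

For subproblem weights of size $C\mu k^2$ there are three distinct limits. The analysis of [1] reaches $C=1/4$. Algorithm 2 of [1], with Nesterov's rule, keeps the rate $\mathcal O(1/k^2)$ exactly up to $C=1/2$. The limit for all deterministic methods using these subproblems is $C=1$, and beyond it the optimal residual exponent is $2/\sqrt C$.

The minimax lower bounds use a dimension proportional to the number of steps, and they do not cover randomized methods. The exact minimax value is obtained for the distance when only the $y$-subproblems are restricted. For the residuals, and for restrictions on both blocks, we have determined the order but not the constant.

## Appendix: Technical Lemmas

**Lemma 4.** *In the notation of Section 2, $a_k^2\le8(p_0+2)S_k$ and $c_k^2\le8(p_0+2)T_k$. The first bound also holds for the closing step.*

*Proof.* Let $r=p_k-p_0>0$ and $d=\delta_{k-1}+\delta_k$. Then $S_k\ge p_{k-1}r$, $T_k\ge p_kr$, $d\le\min\{4,r\}$ and $\delta_k\le\min\{2,r\}$. Since $a_k=p_{k-1}d$ and $c_k\le2p_k\delta_k$,
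$$\frac{a_k^2}{S_k}\le\frac{(p_0+r)d^2}r\le4p_0+16,\qquad \frac{c_k^2}{T_k}\le\frac{4(p_0+r)\delta_k^2}r\le8p_0+16.\qquad∎$$

**Lemma 5.** *Let $r_k,\Pi_k,\tau_k$ and $M$ be positive. Suppose that, for $k\ge2$,*
$$r_k\ge r_{k-1}+\min\{2,\tau_kr_{k-1}\},\qquad \Pi_k\le\Pi_{k-1}+\min\{M,\tau_k\Pi_{k-1}\}.$$
*Then $r_k\ge c\,\Pi_k$ for all $k\ge1$, where $c=\min\{2/M,\ r_1/\Pi_1\}$.*

*Proof.* The map $r\mapsto r+\min\{2,\tau_kr\}$ is increasing, and its value at $c\,\Pi_{k-1}$ is at least $c\,\Pi_k$. The claim follows by induction. ∎

**Lemma 6.** *Let $\{p_k\}$ be associated with a schedule.*

1. *If $\limsup_k\sigma_k/k^2<1$, then $p_k/k\to2$.*
2. *If $\sigma_k=Ck^2+\mathcal O(k^{2-\varepsilon})$ with $C\ge1$ and $\varepsilon>0$, then $p_k\asymp k^{1/\sqrt C}$.*
3. *The sequence $\{p_k\}$ is bounded if and only if $\sum_k\kappa_k<\infty$.*

*Proof.* Put $r_k=p_k-p_0$, which is positive for $k\ge1$. From (4),
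$$(1-\kappa_k)p_k\le p_{k-1},\qquad r_k\ge r_{k-1}+\min\{2,\kappa_kr_{k-1}\}.\tag{20}$$

For part 1, there is $\varepsilon>0$ with $\kappa_k\ge(1+\varepsilon)/(k-1)$ for large $k$. The numbers $m_k=r_k/k\in(0,2]$ then satisfy
$$k(m_k-m_{k-1})\ge\min\{2-m_{k-1},\ \varepsilon m_{k-1}\}\ge0.$$
So they converge to a limit in $(0,2]$. A limit below $2$ would contradict the divergence of $\sum_k1/k$.

For part 2, we have $\kappa_k=1/(\sqrt C\,k)+\mathcal O(k^{-1-\varepsilon})$. The first inequality in (20), applied once $\kappa_k<1$, gives $p_k=\mathcal O(k^{1/\sqrt C})$. Also $\Pi_k=\prod_{i\le k}(1+\kappa_i)\asymp k^{1/\sqrt C}$. Its increments $\kappa_k\Pi_{k-1}$ are bounded because $C\ge1$. Lemma 5 gives the lower bound.

For part 3, if $\sum_k\kappa_k<\infty$, the first inequality in (20) bounds $p_k$. Conversely, if $p_k$ is bounded, the second gives $\sum_k\min\{2,\kappa_kr_1\}<\infty$, and hence $\sum_k\kappa_k<\infty$. ∎

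## References

1. X. He, N.-J. Huang, Y.-P. Fang: Accelerated linearized alternating direction method of multipliers with Nesterov extrapolation. arXiv:2310.16404.
2. Y. Xu: Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. SIAM J. Optim. 27 (2017).
3. Q. Tran-Dinh: Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. Comput. Optim. Appl. 72 (2019).
4. T. Tang, K.-C. Toh: Self-adaptive ADMM for semi-strongly convex problems. arXiv:2310.00376.
5. B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29 (2016).
6. Y. Ouyang, Y. Xu: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021).
7. G. M. Chari, U. Jang, E. K. Ryu, B. Açıkmeşe: Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint (2026).
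8. Y. Drori, A. Taylor: On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022); arXiv:2101.09740.
9. A. Taylor, Y. Drori: An optimal gradient method for smooth strongly convex minimization. Math. Program. 199 (2023).
10. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor: An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
11. U. Jang, S. Das Gupta, E. K. Ryu: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
12. H. Luo, L. Chen: From differential equation solvers to accelerated first-order methods for convex optimization. Math. Program. 195 (2022).
13. A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
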